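# Dissimilarity Bandits with Bounded Memory

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a dissimilarity bandit, a learner pulls $K$ arms returning noisy $d$-dimensional vectors and looks for the two arms whose means are farthest apart. The `SED` algorithm of Battellani, Metelli, and Trovò pays once per arm, rather than once per pair, because it stores an estimate of every mean. We ask whether this storage is necessary. For the Euclidean dissimilarity in high dimension, with diameter of order one, gap $\Delta$, and noise variance $\sigma^2$, we show that the optimal sample complexity with $S$ bits of memory is
$$\widetilde\Theta\Big(\frac{K\sigma^2}{\Delta}\max\Big\{\sqrt d,\ d\sqrt{K/S}\Big\}\Big)$$
whenever $S\ge\widetilde\Omega(K/\Delta^2)$. Hence a sample-optimal learner needs $\widetilde\Omega(Kd)$ bits, and with $S\approx d$ bits the cost grows as $K^{3/2}$. The upper bound is attained by an elimination algorithm that works on sketches and does not know the gaps. Our main result is the lower bound. It holds for arbitrary adaptive learners, with no restriction on what they store or on how often they revisit an arm.

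## 1 INTRODUCTION

In classical Multi-Armed Bandits (MABs), memory is rarely an obstacle. A few stored numbers suffice for nearly optimal regret (Liau et al., 2018). One stored arm suffices for worst-case optimal Best-Arm Identification (BAI) when the gap is known (Assadi and Wang, 2020). Each arm has its own score, so it can be compared with the current leader and then forgotten.

In *dissimilarity bandits* (Battellani et al., 2024), observations come from single arms, but scores belong to pairs. Their algorithm, `SED`, keeps one estimated vector per arm and reuses it in every pair containing that arm. This is why its complexity index $HP$ has about $K$ terms instead of $K^2$.

**Motivation** This reuse requires storing $Kd$ numbers. In the water monitoring application behind the model, that is one fluorescence image for each sampling time. The answer, however, takes only $2\log_2K$ bits to write, and a learner that examines one pair at a time stores only a few vectors. *Must a learner remember all the arms in order to pay only once for each of them?* We show that it must, and we determine the price of remembering less.

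**Original Contributions** We give:

- an algorithm that runs within a prescribed number of bits, with a gap-dependent guarantee (Section 3);
- a lower bound for every adaptive learner with bounded memory, which matches that guarantee up to logarithmic factors (Section 4);
- a comparison with `SED`, and a description of the small-memory regime that remains open (Section 5).

All proofs are in Appendix A.

## 2 PROBLEM FORMULATION

**Notation** There are $K\ge3$ arms, indexed by $[\![K]\!]=\{1,\dots,K\}$. Each pull of arm $i$ returns an independent vector in $\mathbb R^d$ with mean $\mu_i$. Vector norms are Euclidean, and $c,C,C_1$ denote positive absolute constants. Tildes hide factors polylogarithmic in $K$, $d$, $2+\sigma$, $1/\delta$, and the inverse of the smallest gap.

**Assumption 2.1** (Noise). *The covariance matrix of every arm is at most $\sigma^2\mathbf I$.*

This follows from the subgaussian assumption of Battellani et al. (2024). Since we count bits, we also fix the scale.

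**Assumption 2.2** (Scale). *We have $\|\mu_i\|\le1$ for all $i$, and $w^*:=\max_{i,j}\|\mu_i-\mu_j\|\ge1$.*

**Optimality** The pair $\{i^*,j^*\}$ attaining $w^*$ is assumed to be unique. For the other arms, Battellani et al. (2024) define
$$\Delta_i^*=w^*-\max_j\|\mu_i-\mu_j\|,\qquad HP=\sum_{i\notin\{i^*,j^*\}}\frac{\sigma^2}{(\Delta_i^*)^2}.$$
We sort these gaps as $\Delta_{(3)}\le\dots\le\Delta_{(K)}$ and set $\Delta_{(1)}=\Delta_{(2)}=\Delta_{(3)}$.

**Best-Arm Identification with Bounded Memory** An *$S$-bit learner* has a state $M_t$ in a set of size at most $2^S$, with $M_0$ fixed. At round $t$, it uses $M_{t-1}$ either to stop and recommend a pair, or to choose an arm $a_t$. In the second case it observes $x_t$ and computes $M_t$ from $(M_{t-1},x_t)$. These rules are arbitrary measurable functions. They may also depend on $t$ and on an unlimited read-only random seed, neither of which is charged to the memory.

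A learner has *budget* $\overline\tau$ on a class of instances if, on each of them, it recommends $\{i^*,j^*\}$ within $\overline\tau$ pulls with probability at least $1-\delta$.

## 3 ALGORITHM

`Sketched Elimination for Dissimilarity` (`SkED`) divides its memory among the active arms and stores a random sketch of each mean. A shorter sketch amplifies the noise, which is offset by more pulls. As arms are eliminated, the survivors receive longer sketches.

By padding with zeros, we assume that $d\ge2$ is a power of two. Set $C_0=2^{11}$ and, for phase $t\ge1$,
$$\varepsilon_t=2^{-t},\qquad r_t=\Big\lceil8\log\frac{2K^2t^2}{\delta}\Big\rceil,\qquad \beta_t=C_1r_t\log\frac{Kd(2+\sigma)}{\varepsilon_t}.$$

**Algorithm 1** `SkED`

**Input:** confidence $\delta$, memory $S$. Start with $\mathcal K=[\![K]\!]$. For $t=1,2,\dots$:

1. Let $m$ be the largest power of two not exceeding $\min\{d,\ S/(2|\mathcal K|\beta_t)\}$.
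2. If $m<\min\{d,C_0/\varepsilon_t^2\}$, abort.
3. Run $r_t$ independent repetitions of the estimator of Section 3.1 on $\mathcal K$, with width $m$ and accuracy $\varepsilon_t$. Store the sketches.
4. For distinct $i,j\in\mathcal K$, let $\widehat q_{ij}$ be the median of the $r_t$ estimates, computed when needed.
5. Keep in $\mathcal K$ the arms $i$ with $\max_j\widehat q_{ij}\ge\max_{i',j'}\widehat q_{i'j'}-2\varepsilon_t$. Erase the sketches.
6. If $|\mathcal K|=2$, **return** $\mathcal K$.

### 3.1 Efficient Implementation

We use a balanced version of the sketches of Alon et al. (1999) and Charikar et al. (2002). Identify the coordinates with the field of $d$ elements and draw a uniform nonzero element $\alpha$. Put coordinate $p$ in the bucket given by the first $\log_2m$ bits of $\alpha p$. The map $\Pi:\mathbb R^d\to\mathbb R^m$ multiplies the coordinates by 4-wise independent signs and sums each bucket. It is described by $O(\log d)$ bits.

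In one repetition, we draw $\Pi$ and pull each active arm in two batches of size
$$n=\Big\lceil C_0\sigma^2\frac dm\Big(\frac1{\varepsilon^2}+\frac{\sqrt m}{\varepsilon}\Big)\Big\rceil .$$
Let $y_i,y_i'$ be the images under $\Pi$ of the two batch means. They can be accumulated online. We estimate $q_{ij}=\|\mu_i-\mu_j\|^2$ by
$$Z_{ij}=\langle y_i-y_j,\ y_i'-y_j'\rangle .$$

**Lemma 3.1** (Sketched Estimator). *Let $\varepsilon\le1$ and $\min\{d,C_0/\varepsilon^2\}\le m\le d$. Under Assumptions 2.1 and 2.2, and with $O(\log(d(2+\sigma)/\varepsilon))$ bits per stored coordinate, each pair satisfies $\mathbb P(|Z_{ij}-q_{ij}|\le\varepsilon)\ge3/4$.*

### 3.2 Sample Complexity Analysis

The effect of memory is captured by the index
$$HM(S):=\max_{k\in[\![K]\!]}\ \frac{k\sigma^2}{\Delta_{(k)}}\max\Big\{\sqrt d,\ d\sqrt{\frac kS}\Big\}.$$

**Theorem 3.2.** *Let $\beta=\beta_t$ for $t=\lfloor\log_2(8/\Delta_{(1)})\rfloor$. Suppose that Assumptions 2.1 and 2.2 hold and that*
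$$S\ge C\beta\max_k\ k\min\{d,\Delta_{(k)}^{-2}\}.\tag{1}$$
*Then `SkED` uses at most $S$ bits and, with probability at least $1-\delta$, returns $\{i^*,j^*\}$ after $\widetilde O(K+HP+HM(S))$ pulls.*

Since $k/\Delta_{(k)}^2\le3HP/\sigma^2$, a memory of $\widetilde O(HP/\sigma^2)$ bits satisfies (1) in any dimension.

## 4 LOWER BOUND

Fix a gap profile $0<\gamma_1\le\dots\le\gamma_K\le1/10$. Let $\mathcal E(\gamma)$ be the class of instances with arms $\mathcal N(\mu_i,\sigma^2\mathbf I)$ that satisfy Assumption 2.2 and $\Delta_{(k)}\ge\gamma_k$ for all $k$.

**Theorem 4.1.** *Let $\delta\le1/4$ and $\ell=\log(2+K\sigma^2d/\gamma_1)$. Suppose that an $S$-bit learner has budget $\overline\tau$ on $\mathcal E(\gamma)$. Then, for every $5\le k\le K$ with $d\ge C\gamma_k^{-2}\log k$,*
$$\overline\tau\ \ge\ c\,\frac{k\sigma^2}{\gamma_k}\max\Big\{\sqrt d,\ \frac{d}{\ell^2\sqrt{1+S/k}}\Big\}.$$

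By Markov's inequality, the same bound holds for the worst-case expected number of pulls when $\delta\le1/8$.

**Corollary 4.2.** *Let $\delta\le1/4$, $\gamma_1=\dots=\gamma_5$, $d\ge C\gamma_1^{-2}\log K$, and $\sigma^2\sqrt d\ge\gamma_K$. If (1) holds for the profile $\gamma$, the optimal budget of an $S$-bit learner on $\mathcal E(\gamma)$ is $\widetilde\Theta(HM(S))$, evaluated at that profile. In particular, when all $\gamma_k$ equal $\Delta$, it is*
$$\widetilde\Theta\Big(\frac{K\sigma^2}{\Delta}\max\Big\{\sqrt d,\ d\sqrt{K/S}\Big\}\Big).$$

The hard instances have random means, two of which may be slightly anticorrelated. Theorem 4.1 follows from a bound on the ability to notice such a pair.

**Lemma 4.3** (Hidden Correlation). *Let $K\ge3$, $T=2^h$ with $h\ge1$, and $|\theta|<s$. Let $n\ge0$ be an integer with $|\theta|n\le1/8$. A pull of arm $k$ returns $u_k$ plus independent $\mathcal N(0,\mathbf I_d)$ noise. Consider the following laws:*

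- *under $P$, the means $u_k$ are independent $\mathcal N(0,s\mathbf I_d)$;*
- *under $Q_{ij}$, they have the same jointly Gaussian law, except that $\operatorname{Cov}(u_i,u_j)=\theta\mathbf I_d$.*

*Run an $S$-bit learner for $T$ rounds, and let $B$ be an event determined by its final state and its seed. Let $B_{ij}$ be the event that $B$ occurs and arms $i,j$ receive at most $n$ pulls in total. Then*
$$\binom K2^{-1}\sum_{i<j}|P(B_{ij})-Q_{ij}(B_{ij})|\ \le\ |\theta|\min\Big\{n\sqrt d,\ \ 8h^{3/2}\,\frac TK\sqrt{\frac SK+h+1}\Big\}.$$

Intuitively, a typical arm occupies only $S/K$ bits. Two difficulties prevent a direct use of this fact. First, the observations of an arm are dependent through its hidden mean, while conditioning on all the means reveals the special pair. Second, under $Q_{ij}$ the learner might concentrate its memory and its pulls on that pair.

The proof removes the correlation between the two arms one dyadic block of time at a time. The order is chosen so that, whenever the memory is examined, the entire past has law $P$. Two ingredients handle each step. An auxiliary copy of the means carries the correlation with the distant future, and a transportation inequality limits what the memory carries across the block.

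## 5 DISCUSSION

Table 1 summarizes the case of a common gap $\Delta$, in the regime of Corollary 4.2.

| Approach | Memory (bits) | Pulls |
|---|---|---|
| `SED` | $Kd$ for the means | $K\sigma^2d/\Delta^2$ |
| One pair at a time | $d$ | $K^2\sigma^2\sqrt d/\Delta$ |
| `SkED` | $K/\Delta^2$ | $K\sigma^2d$ |
| `SkED`, if $d\ge K/\Delta^2$ | $d$ | $K^{3/2}\sigma^2\sqrt d/\Delta$ |
| `SkED` | $Kd$ | $K\sigma^2\sqrt d/\Delta$ |

Table 1: Upper bounds, up to logarithmic factors. The last three rows are optimal for their memory.

### 5.1 Large Memory

Between $S\approx K/\Delta^2$ and $S\approx Kd$, the optimal budget satisfies
$$\overline\tau^{\,2}S=\widetilde\Theta\big(K^3d^2\sigma^4/\Delta^2\big).$$
Therefore, a learner that comes within polylogarithmic factors of the unconstrained optimum needs $\widetilde\Omega(Kd)$ bits. No encoding improves substantially on storing one vector per arm.

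The factor $K$ in this requirement is caused by the pairs. Suppose that the goal were the single arm of largest norm, with a known gap $\Delta$ between squared norms. Applying the estimator of Section 3.1 to one arm at a time would find it with $\widetilde O(K\sigma^2\sqrt d/\Delta)$ pulls and only $\widetilde O(d)$ bits.

### 5.2 Small Memory

Theorem 4.1 holds for every $S$, but we do not match it below $S\approx K/\Delta^2$. If $\Delta$ is known and $S\ge\widetilde\Omega(\Delta^{-2})$, one can split the arms into groups of size $\widetilde\Theta(S\Delta^2)$. Applying Lemma 3.1 with $\varepsilon=\Delta/3$ to every two groups, and keeping the best median estimate, takes $\widetilde O(K^2\sigma^2d/(S\Delta^2))$ pulls. Whether this is optimal remains open.

## 6 RELATED WORKS

**Bandits with Vector Feedback** The model, the index $HP$, and the elimination of individual arms are due to Battellani et al. (2024). Thuot et al. (2024) use the two-batch estimator of squared distances in active clustering and obtain rates in $\sqrt d$. Our upper bound combines these ideas with standard sketches, and we do not claim the unconstrained $\sqrt d$ rate as a contribution. Neither work restricts memory.

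**Bandits and Geometry with Limited Memory** Streaming bandit models (Assadi and Wang, 2020) restrict access to past arms, and Huang et al. (2026) restrict the number of batches together with the memory. Space bounds for the streaming diameter (Halldórsson et al., 2025) concern noiseless points seen once. Here, any arm can be pulled at any time.

**Memory–Sample Tradeoffs** Tradeoffs are known for parity learning (Raz, 2016), distribution testing (Diakonikolas et al., 2019), and various high-dimensional statistical problems (arXiv:2612.42591). The closest problem is that of Dagan and Shamir (2018), who detect a correlated pair of coordinates from passive i.i.d. samples. In our problem, the learner selects its observations, and the correlation lies in hidden means that persist through time. Hadar et al. (2019) determine the communication needed for two parties to estimate a correlation, which corresponds to a single cut in time.

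The idea of removing dependence between the halves of nested blocks of a stream comes from Dinur (2020), who studied random permutations and functions. To our knowledge, the Gaussian construction of Appendix A.3, which handles persistent means and adaptive pulls, is new.

## 7 CONCLUSION

We determined, up to logarithmic factors, how memory and samples trade off in high-dimensional Euclidean dissimilarity bandits, once the memory can hold a sketch of every arm that preserves distances to within the gap. Storing about one vector per arm is necessary for sample optimality. Below that level, dividing the memory by four doubles the number of pulls. Open directions include smaller memories, the exact dependence on $\delta$, and other seminorms.

## A Proofs

We use two facts about a standard Gaussian vector $g\in\mathbb R^p$.

- **Concentration** (Vershynin, 2018, Theorem 3.1.1). For $x\ge0$, $\mathbb P(|\|g\|-\sqrt p|\ge x)\le2e^{-cx^2}$.
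- **Transportation** (Talagrand, 1996). Any random vector $\zeta\in\mathbb R^p$ can be coupled with $g$ so that $\mathbb E\|\zeta-g\|^2\le2\,\mathrm{KL}(\mathrm{law}(\zeta)\,\|\,\mathcal N(0,\mathbf I_p))$.

### A.1 Proof of Lemma 3.1

Let $v=\mu_i-\mu_j$, so $\|v\|\le2$. Every bucket has $d/m$ elements, hence $\Pi\Pi^\top=(d/m)\mathbf I$. Two distinct coordinates share a bucket with probability $(d/m-1)/(d-1)\le1/m$. By 4-wise independence,
$$\mathbb E\|\Pi v\|^2=\|v\|^2,\qquad \operatorname{Var}\|\Pi v\|^2\le\frac{2\|v\|^4}{m}\mathbb 1\{m<d\}.$$
Given $\Pi$, the vectors $y_i-y_j$ and $y_i'-y_j'$ are independent. Each has mean $\Pi v$ and covariance at most $\nu\mathbf I$, where
$$\nu=\frac{2\sigma^2d}{nm}\le\frac2{C_0}\min\Big\{\varepsilon^2,\frac\varepsilon{\sqrt m}\Big\}.$$
In exact arithmetic, it follows that
$$\mathbb E(Z_{ij}-q_{ij})^2\le\frac{32}m\mathbb 1\{m<d\}+8\nu+m\nu^2\le\frac{52\varepsilon^2}{C_0}.$$
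By Chebyshev's inequality, the error exceeds $\varepsilon/2$ with probability at most $1/8$.

For finite precision, put $U=8(1+\sigma)d$. By Kolmogorov's maximal inequality, all partial sums of the increments $\Pi x/n$ in one batch have norm at most $U$, except with probability $1/64$. Use registers with range $[-2U,2U]$, and round each coordinate of each increment to a multiple of $\varepsilon/(24Udn)$. If the four relevant batches satisfy the bound, no register overflows and each stored vector is within $\varepsilon/(24U)$ of its exact value. This changes $Z_{ij}$ by at most $\varepsilon/2$. The total failure probability is at most $1/8+4/64<1/4$. ∎

### A.2 Proof of Theorem 3.2

Let $k_t$ be the number of active arms in phase $t$. For large enough $C_1$, the sketches, the descriptions of the maps $\Pi$, and the counters occupy at most $k_tm\beta_t\le S/2$ bits. The active set occupies $K\le S/2$ bits.

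By Lemma 3.1 and Hoeffding's inequality, a median errs by more than $\varepsilon_t$ with conditional probability at most $e^{-r_t/8}$. By a union bound, all medians in all phases are accurate with probability at least $1-\delta$. We work on this event.

The two optimal arms always pass the test in Line 5. Any other arm $i$ that passes it satisfies $\max_jq_{ij}\ge(w^*)^2-4\varepsilon_t$. Since $w^*\ge1$, this implies $\Delta_i^*\le4\varepsilon_t$. All gaps are at most $2$, so every phase that is started, including the first, satisfies
$$\Delta_{(k_t)}\le8\varepsilon_t.\tag{2}$$
There are thus at most $\log_2(8/\Delta_{(1)})$ phases. By (1) and (2), the algorithm never aborts.

If $m=d$, then $n\le1+C_0\sigma^2(\varepsilon_t^{-2}+\sqrt d/\varepsilon_t)$. If $m<d$, then $m\ge C_0/\varepsilon_t^2$ and $m\ge S/(4k_t\beta_t)$, so
$$n\le1+\frac{4C_0\sigma^2d}{\varepsilon_t}\sqrt{\frac{k_t\beta_t}{S}}.$$
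Phase $t$ uses $2r_tk_tn$ pulls. By (2), this is $\widetilde O(K+HP+HM(S))$. Summing over the phases completes the proof. ∎

### A.3 Proof of Lemma 4.3

We condition on the seed, so the learner is deterministic.

**The first bound.** The case $n=0$ is immediate. Otherwise, draw all observations in advance. The event $B_{ij}$ depends on arms $i$ and $j$ only through their first $n$ observations. On the relevant data, $P$ and $Q_{ij}$ differ only in the joint law of the two sample means. Under $Q_{ij}$, these have coordinatewise correlation $r=\theta/(s+1/n)$, and $|r|\le|\theta|n\le1/8$. The KL divergence from $Q_{ij}$ to $P$ is $-\frac d2\log(1-r^2)\le dr^2$. Pinsker's inequality gives the bound $|\theta|n\sqrt d$.

The second bound takes six steps. In them, $c$ denotes a time index.

**Step 1: Counters and Gaussian schemes.** Add the pull counts of all arms to the state. The state now has at most $S'=S+K(h+1)$ bits.

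For a fixed pair $\{i,j\}$, define the *capped learner* as follows. When the original learner is about to make its $(n+1)$-st pull in $\{i,j\}$, the capped learner marks its state as frozen and never changes it again. It then pulls a third arm until time $T$. Its final state determines whether $B_{ij}$ occurs.

Call a sequence $a=(a_1,\dots,a_T)$ *admissible* if at most $n$ of its entries lie in $\{i,j\}$. A *scheme* assigns to each admissible $a$ a nondegenerate Gaussian law $G_a$ of $(y,x_1,\dots,x_T)$. Here $y$ is an optional auxiliary vector, and the law of $(y,x_1,\dots,x_t)$ must depend only on $a_1,\dots,a_t$.

To run the capped learner against a scheme, first draw $y$, which the learner does not see. Then draw each $x_t$ from its conditional law given $y,x_1,\dots,x_{t-1}$ under the arms chosen so far. The density of the run at $(y,x)$ is the density of $G_{a(x)}$, where $a(x)$ is the sequence of arms chosen on input $x$. Integrating over $y$ gives:

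> (★) Two schemes with the same $x$-marginals for every admissible $a$ produce the same law of the observations.

All covariances below are multiples of $\mathbf I_d$, and we write only the scalar factor.

**Step 2: Hybrids.** Split each dyadic interval $I\subseteq[\![T]\!]$ of length at least $2$ into its left and right halves $L$ and $R$. Call $\max L$ its *cut*. Every $c\in[\![T-1]\!]$ is the cut of exactly one such interval. For $t\ne t'$, let $\operatorname{cut}(t,t')$ be the cut of the smallest dyadic interval containing both. Set $\operatorname{cut}(t,t)=0$.

Let $\chi_{tt'}=\mathbb 1\{\{a_t,a_{t'}\}=\{i,j\}\}$. For $0\le c\le T-1$, let $H_c$ be the centered scheme with
$$\operatorname{Cov}(x_t,x_{t'})=\mathbb 1\{t=t'\}+s\,\mathbb 1\{a_t=a_{t'}\}+\theta\chi_{tt'}\mathbb 1\{\operatorname{cut}(t,t')>c\}.$$
The last term has operator norm at most $|\theta|n\le1/8$, so this matrix is positive definite.

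By (★), $H_0$ produces the capped run under $Q_{ij}$, and $H_{T-1}$ produces the capped run under $P$. Since $\operatorname{cut}(t,t')<\max\{t,t'\}$, we also have:
$$\text{under }H_c,\text{ the first }c+1\text{ observations have the same law as under }P.\tag{3}$$

In Steps 3–5 we fix an interval $I=L\cup R$ with cut $c$, and we couple $H_c$ with $H_{c-1}$. Their covariances differ only between $L$ and $R$.

**Step 3: Isolating the interval.** For $b\in\{c-1,c\}$, extend $H_b$ by a centered auxiliary vector $u=(u_1,\dots,u_K)$ with
$$\operatorname{Cov}(u_k,u_l)=s\,\mathbb 1\{k=l\},$$
$$\operatorname{Cov}(u_k,x_t)=s\,\mathbb 1\{a_t=k\}+\theta\,\mathbb 1\{\{k,a_t\}=\{i,j\}\}\,\mathbb 1\{t>\max I\}.$$
Put $e_t=x_t-u_{a_t}$. Expanding gives
$$\operatorname{Cov}(u_k,e_t)=\theta\,\mathbb 1\{\{k,a_t\}=\{i,j\}\}\,\mathbb 1\{t>\max I\},$$
$$\operatorname{Cov}(e_t,e_{t'})=\mathbb 1\{t=t'\}+\theta\chi_{tt'}\big[\mathbb 1\{\operatorname{cut}(t,t')>b\}-\mathbb 1\{t>\max I\}-\mathbb 1\{t'>\max I\}\big].$$
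The covariance of $(u/\sqrt s,e)$ differs from the identity by at most
$$|\theta|\sqrt{n/s}+2|\theta|n\le\sqrt{1/8}+1/4<1$$
in operator norm. The extension is therefore a valid scheme. By (★), it leaves the law of the observations unchanged.

The square bracket vanishes whenever $t\in I$ and $t'\notin I$. Indeed, if $t'<\min I$, then $\operatorname{cut}(t,t')<\min I\le c$, and all three indicators are zero. If $t'>\max I$, then $\operatorname{cut}(t,t')\ge\max I>c$, and the bracket is $1-0-1$.

Thus, for each fixed $a$, the vector $(e_t)_{t\in I}$ is independent of $(u,(e_t)_{t\notin I})$. The law of the latter depends neither on $b$ nor on $(a_t)_{t\in I}$.

Let $\mathcal H$ consist of $u$ and the observations before $I$. The two runs have the following properties.

**(a)** The vector $(u,x_1,\dots,x_c)$ has the same law as under $P$, in both runs.

**(b)** Given $u$ and the run up to time $\max I$, the law of the remaining observations depends only on $(\mathcal H,M_{\max I})$. It is the same for both runs.

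It remains to describe $R$. Let $n_k$ be the number of pulls of arm $k$ in $L$, and set
$$\zeta_k=n_k^{-1/2}\sum_{t\in L:\,a_t=k}e_t.$$
If $n_k=0$, let $\zeta_k$ be an independent standard Gaussian vector.

For $z=(z_1,\dots,z_K)$, define a scheme $\mathsf R_z$ for $(e_t)_{t\in R}$. Its mean is $\theta\sqrt{n_i}\,z_i$ at pulls of $j$, is $\theta\sqrt{n_j}\,z_j$ at pulls of $i$, and is zero elsewhere. Its covariance is
$$\Sigma=\mathbf I+\theta\chi_{RR}-\theta^2\chi_{RL}\chi_{LR}\succeq\mathbf I/2.$$

**(c)** Given $u$ and the run up to time $c$, the noise on $R$ follows $\mathsf R_\zeta$ under $H_{c-1}$. Under $H_c$, it follows $\mathsf R_g$ averaged over an independent standard Gaussian $g\in\mathbb R^{Kd}$.

The first statement is the Gaussian conditioning formula, since $e_L$ has identity covariance and $\operatorname{Cov}(e_R,e_L)=\theta\chi_{RL}$. For the second, averaging over $g$ adds $\theta^2\chi_{RL}\chi_{LR}$ to $\Sigma$. This gives $\mathbf I+\theta\chi_{RR}$, the covariance of $e_R$ under $H_c$, and (★) applies.

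**Step 4: What the memory carries across the cut.** In this step, consider the *uncapped* learner under $P$, so that nothing depends on $\{i,j\}$. Condition on $\mathcal H$, and generate the noise in $L$ from one i.i.d. list per arm.

Fix a value of $M_c$ with conditional probability $\pi>0$. This value determines all the counts $n_k$. For these fixed counts, the normalized sums of the first $n_k$ entries of the lists are independent standard Gaussians. Conditioning on an event of probability $\pi$ multiplies their density by at most $1/\pi$. Hence the law of $\zeta$ given $(\mathcal H,M_c)$ has KL divergence at most $\log(1/\pi)$ from $\mathcal N(0,\mathbf I_{Kd})$.

The transportation inequality gives a coupling $(\zeta,g)$ in which $g$ is standard Gaussian given $(\mathcal H,M_c)$. Put $\eta_k(c)=\mathbb E\|\zeta_k-g_k\|^2$. The average of $\log(1/\pi)$ is the conditional entropy of $M_c$, which is at most $S'$. Therefore,
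$$\sum_{k=1}^K\eta_k(c)\le2S'.\tag{4}$$

**Step 5: Coupling two consecutive hybrids.** We construct runs $X\sim H_c$ and $X'\sim H_{c-1}$. We say that the coupling *succeeds* if their states agree at all times outside $[\min I,c)$.

By (a), we can give both runs the same $(\mathcal H,M_c)$. If $M_c$ is frozen, complete each run from its conditional law. Success is then automatic.

Otherwise, the capped and uncapped learners coincide up to time $c$, and we proceed as follows.

1. Draw $(\zeta,g)$ from the coupling of Step 4.
2. Draw the observations of $X'$ in $L$ from their law given $(\mathcal H,M_c,\zeta)$.
3. Draw the observations of $X$ in $L$ from their law given $(\mathcal H,M_c)$, independently of $(\zeta,g)$.
4. On $R$, run $X$ against $\mathsf R_g$ and $X'$ against $\mathsf R_\zeta$, using the maximal coupling.
5. If the observations in $R$ agree, use (b) to give both runs the same continuation. Otherwise, continue them separately.

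By (a)–(c), both marginal laws are correct.

Let $N_k$ count the pulls of arm $k$ made by $X$ in $R$, and put
$$A=n_iN_j+n_jN_i,\qquad D^2=\|\zeta_i-g_i\|^2+\|\zeta_j-g_j\|^2.$$
Let $A_t$ be the value of $A$ when only pulls up to round $t$ are counted. It is nondecreasing and is determined before $x_t$ is drawn.

Condition on everything drawn in items 1–3. Let $\Sigma=FF^\top$ be the Cholesky factorization in time order. Let $v_t$ be the rows of $F^{-1}$ times the centered noise under $\mathsf R_g$. Let $f_t$ be the rows of $F^{-1}$ times the difference of the means of $\mathsf R_\zeta$ and $\mathsf R_g$. Row $t$ of $F^{-1}$ depends only on the arms up to round $t$. Thus $f_t$ is predictable, and $v_t$ is standard Gaussian given the past.

The likelihood ratio of $\mathsf R_\zeta$ to $\mathsf R_g$ is $e^{W-V/2}$, where
$$W=\sum_{t\in R}\langle f_t,v_t\rangle,\qquad V=\sum_{t\in R}\|f_t\|^2.$$
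Every leading principal submatrix of $\Sigma$ is at least $\mathbf I/2$, so
$$\sum_{t'\in R,\ t'\le t}\|f_{t'}\|^2\le2\theta^2D^2A_t.\tag{5}$$
Given the observations of $X$, the maximal coupling fails with probability
$$(1-e^{W-V/2})_+\le\min\{1,|W|+V/2\}\le|W|+\sqrt V.$$
This is zero when $A=0$.

On the event $\{A<2^{l+1}\}$, we have $W=\sum_t\mathbb 1\{A_t<2^{l+1}\}\langle f_t,v_t\rangle$. By (5), this martingale sum has second moment at most $2^{l+2}\theta^2D^2$. Since $A\le T^2/4$, at most $2h-1$ ranges $2^l\le A<2^{l+1}$ occur. Summing over them, with the convention $0/0=0$, gives
$$\mathbb E\frac{(|W|+\sqrt V)^2}{A}\le2\big(4(2h-1)+2\big)\theta^2D^2\le16h\theta^2D^2.$$
Now remove the conditioning, and let $Y(X)$ be the conditional expectation of $(|W|+\sqrt V)/\sqrt A$ given $X$. Set $Y=0$ if $M_c$ is frozen. We obtain
$$\mathbb P(\text{failure}\mid X)\le\sqrt{A(X)}\,Y(X),\qquad \mathbb E\,Y(X)^2\le16h\theta^2\big(\eta_i(c)+\eta_j(c)\big).\tag{6}$$

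**Step 6: Chaining the couplings.** Build a Markov chain of runs $X^{T-1},X^{T-2},\dots,X^0$ with $X^c\sim H_c$. Transition $c$ draws $X^{c-1}$ given $X^c$ from the coupling of Step 5. If every transition succeeds, the first and last runs have the same final state.

Let $G_c$ be the event that transitions $T-1,\dots,c+1$ succeed, and let $I=L\cup R$ be the interval with cut $c$. Because the state contains the counters, $A$ is determined by the states at times $\min I-1$, $c$, and $\max I$.

The transitions $c'$ with $c<c'<\max I$ correspond to intervals contained in $R$. When they succeed, they preserve these three states. Hence, on $G_c$,
$$A(X^c)=A(X^{\max I-1}).$$
By (3), the run on the right has its $P$-law up to time $\max I$. Capping can only reduce $A$. It follows that
$$\mathbb E[\mathbb 1_{G_c}A(X^c)]\le\alpha_{ij}(c):=\mathbb E_P[n_iN_j+n_jN_i],$$
where the last expectation refers to the uncapped learner. For that learner, $\sum_kn_k=\sum_kN_k=|I|/2$, so
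$$\sum_{i<j}\alpha_{ij}(c)\le|I|^2/4.\tag{7}$$

Decompose according to the first failed transition. The Markov property, (6), and the Cauchy–Schwarz inequality give
$$|P(B_{ij})-Q_{ij}(B_{ij})|\le4|\theta|\sqrt h\sum_{c=1}^{T-1}\sqrt{\alpha_{ij}(c)\big(\eta_i(c)+\eta_j(c)\big)}.$$
By (7), the average of $\alpha_{ij}(c)$ over pairs is at most $|I|^2/K^2$. By (4), the average of $\eta_i(c)+\eta_j(c)$ is at most $4S'/K$. Apply Cauchy–Schwarz once more, and use $\sum_I|I|=hT$. The average over pairs is at most
$$8|\theta|\,h^{3/2}\,\frac TK\sqrt{\frac{S'}K},$$
which is the second bound. ∎

### A.4 Proof of Theorem 4.1

**Instances.** Put $\Delta=\gamma_k$, $K'=k-2\ge3$, and $p=d-1$. We use three kinds of arms:

- two *reference* arms, with means $\pm(1/2+\Delta)$ times the last coordinate vector;
- $K'$ *random* arms, with means $\mathcal N(0,\mathbf I_p/(2p))$ in the first $p$ coordinates and zero in the last;
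- $K-k$ arms with mean zero.

Under $P$, the random means are independent. Under $Q_{ij}$, random arms $i$ and $j$ have cross-covariance $-(\rho/p)\mathbf I_p$, where $\rho=4\Delta+8\Delta^2<1/2$. Their expected squared distance is then $1+2\rho=(1+4\Delta)^2$.

Since $d\ge C\Delta^{-2}\log k$, Gaussian concentration and a union bound show that the following hold together with probability at least $0.99$ under each law:

- every random mean has norm at most $1/\sqrt2+\Delta$;
- every uncorrelated pair of random means is at distance at most $1+\Delta$;
- the correlated pair, if there is one, is at distance at least $1+3\Delta$.

On this event, a reference arm and a random arm are at distance at most $\sqrt3/2+\sqrt2\Delta\le1+\Delta$. The two reference arms are at distance $1+2\Delta$. Thus the reference pair is optimal under $P$, the pair $\{i,j\}$ is optimal under $Q_{ij}$, and all gaps are at least $\Delta$. The arms with mean zero have gap at least $1-1/\sqrt2>1/10$. Hence the instance belongs to $\mathcal E(\gamma)$.

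Let $B$ be the event that the learner recommends the reference pair within $\overline\tau$ pulls. Then $P(B)\ge0.74$ and $Q_{ij}(B)\le0.26$. In particular, $\overline\tau\ge1$.

**Reduction to Lemma 4.3.** Choose a power of two $T=2^h\ge2$ with $\overline\tau\le T\le2\overline\tau$. The nonrandom arms and the last coordinate have known distributions, so their observations can be generated from the seed. Replace each pull of a nonrandom arm, and each round after stopping, by an ignored pull of a random arm. Two additional bits record the outcome.

After dividing the observations by $\sigma$, we are in the setting of Lemma 4.3, with $K'$ arms, dimension $p$, memory $S+2$, and
$$s=\frac1{2p\sigma^2},\qquad \theta=-\frac{\rho}{p\sigma^2},\qquad |\theta|\le\frac{10\Delta}{\sigma^2d}.$$

Let $n=\lfloor8T/K'\rfloor$. If $|\theta|n>1/8$, then $T>K'/(64|\theta|)\ge ck\sigma^2d/\Delta$, which proves the theorem. The theorem also holds if $\overline\tau\ge k\sigma^2d/\Delta$. We may therefore assume that $|\theta|n\le1/8$ and $h\le C\ell$.

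In every run, a pair of random arms receives $2T/K'$ pulls on average over the pairs. So at most a quarter of the pairs receive more than $n$ pulls. The average of $P(B_{ij})$ is thus at least $0.49$, whereas $Q_{ij}(B_{ij})\le0.26$. Lemma 4.3 yields
$$0.23\le C\,\frac{\Delta}{\sigma^2d}\cdot\frac{\overline\tau}{k}\cdot\min\Big\{\sqrt d,\ \ell^2\sqrt{1+S/k}\Big\}.$$
Rearranging completes the proof. ∎

### A.5 Proof of Corollary 4.2

Condition (1) gives $S\ge K$, so $1+S/k\le2S/k$. Since $\gamma_1=\dots=\gamma_5$, the maximum defining $HM(S)$ is attained at some $k\ge5$. Theorem 4.1 then gives the lower bound.

For the upper bound, both (1) and the guarantee of Theorem 3.2 only improve as the gaps increase. The assumption $\sigma^2\sqrt d\ge\gamma_K$ gives $K\le HM(S)$. Finally, $\gamma_k^{-1}\le\sqrt d$ gives
$$HP\le\sum_{k=1}^K\frac{\sigma^2\sqrt d}{\gamma_k}\le(1+\log K)\,HM(S).\qquad∎$$
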